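# SHARP WIDTH THRESHOLDS FOR NEURAL FLIP LAWS AND TANGENT STABILIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On one training example, near-critical gradient descent (GD) in a wide additive network is known to follow a conservative amplitude–sharpness law and to select the population flip coefficient. We determine the width $m$ at which these two laws extend to many examples. Let $\kappa$ be the smallest eigenvalue of the sample-normalized population tangent kernel. For balanced i.i.d. initialization with bounded block derivatives, a top spectral gap and positive tangent drift, both laws hold when $m\kappa^3\to\infty$, uniformly in the sample size. This condition is optimal over the class. For every finite positive limit of $m\kappa^3$, a Softplus network with two examples and small initial weights violates both laws, although its kernel is asymptotically constant. For an explicit Softplus initialization on $n$ orthonormal inputs with balanced labels, the threshold is $m\asymp n^2$. When $n/\sqrt m\to\tau$, the whole GD trajectory converges to a self-stabilization system driven by an explicit progressive-sharpening term. For large fixed $\tau$, it has at least order $\tau^{5/6}$ loss spikes and a normalized final stability margin of at most order $\tau^{-1/4}$.

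## 1 INTRODUCTION

Near the stability threshold, GD oscillates along the sharpest direction, and the oscillation lowers the sharpness. *Neural Flip Laws and Tangent Stabilization* (Anonymous, 2026; below, NFL) makes this precise for a wide network with one residual. At detuning of order $m^{-1/2}$, amplitude and sharpness travel along an ellipse. The amplitude has at most one peak, and GD ends at an interpolant whose flip coefficient is predicted by the initialization law. NFL tests the same dynamics numerically with many residuals and finds larger errors at larger sample sizes. How wide must the network be for these laws to survive?

We give matching upper and lower bounds in terms of the kernel floor $\kappa$. Assume balanced initialization, bounded block derivatives, a top gap and positive drift. Theorem 4.1 proves the trajectory law with error $O_P((m\kappa^3)^{-1/2})$ for any number of residuals. For a fixed dataset and initialization law, this is NFL's rate $m^{-1/2}$. Theorem 6.1 shows that no constant multiple of $\kappa^{-3}$ is a sufficient width, even for two examples. Lazy training needs only $m\kappa^2\to\infty$, so the nonlinear laws cost one more power of the kernel floor.

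The obstruction is progressive sharpening. Fitting weak kernel modes moves the parameters far enough to break the balance of the initialization. The sharpness then changes by a vanishing amount that is still comparable to the detuning. For kernels with two distinct eigenvalues, Theorem 5.1 computes this change, and the error in the flip law, from one population vector.

The second lower bound uses NFL's own negative-flip Softplus initialization on $n$ orthonormal inputs. Both laws hold when $m/n^2\to\infty$. At $m\asymp n^2$, sharpening and self-stabilization act on the same time scale, and GD follows a forced system for all time (Theorem 6.2). As the constant $m/n^2$ decreases, the number of loss spikes grows without bound and the normalized stability margin tends to zero (Theorem 6.3).

## 2 RELATED WORK

**Local bifurcation and width laws.** Mulayoff & Stich (2026) and Gan (2026) relate the flip coefficient to period-two orbits near a given minimum. MacDonald & Vidal (2026) allow vector outputs and prove convergence near a manifold of flat minima. These results concern a fixed loss and give no width threshold. NFL is the closest work. We use its two exact identities and one of its initializations. Its trajectory theorem has one residual, and its multi-residual selection theorem concerns gradient flow with a fixed kernel floor.

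**Forced self-stabilization.** Cohen et al. (2021) documented progressive sharpening and the edge of stability. The amplitude–sharpness system with constant forcing, and the energy used in Appendix D, are due to Damian et al. (2023), who assume that sharpening occurs. Berthier (2026) formally derives the slow drift of this energy. Triggiano (2026) proves an averaging principle for GD on a structured class of losses. Here the forcing is derived from a randomly initialized network, with no hypothesis on the trajectory. Appendix D applies the classical idea of an adiabatic invariant (Arnold, 1989).

**Sharpening and lazy training.** Sharpening has been proved in quadratic regression and in small linear networks (Agarwala et al., 2023; Liu et al., 2025). Yoo et al. (2025) relate it to a dataset difficulty of the form $y^\top K^{-1}y$. Our orthonormal example has that scaling, and our two-point example exceeds it by a factor $\kappa^{-1/2}$. The path-length bound for the stable modes follows the lazy-training argument of Oymak & Soltanolkotabi (2019).

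## 3 SETUP AND THE WIDTH PARAMETER

Put $\epsilon=m^{-1/2}$ and
$$f_m(x_i;\theta)=\epsilon\sum_{j=1}^m\psi_i(\theta_j),\qquad L=\frac1{2n}\sum_{i=1}^n\big(f_m(x_i;\theta)-y_i\big)^2 .$$
The initial blocks $\theta^0_j$ are i.i.d. with law $\rho$. Limits are taken as $m\to\infty$. The sample size $n\ge2$, block dimension, data and law may all depend on $m$.

Write $\Psi=n^{-1/2}(\psi_i)_i$, $Y=n^{-1/2}y$, and $\Psi_c=\langle c,\Psi\rangle$ for $c\in\mathbb R^n$. Euclidean norms are $|\cdot|$. Block fields $u=(u_j)$ carry the Hilbert norm $\|u\|^2=m^{-1}\sum_j|u_j|^2$ and the norm $\|u\|_\infty=\max_j|u_j|$. Define
$$R=\frac1m\sum_j\Psi(\theta_j)-\epsilon Y,\qquad Gc=(\nabla\Psi_c(\theta_j))_j,\qquad H_cu=(\nabla^2\Psi_c(\theta_j)u_j)_j,$$
$$K=G^*G,\qquad T[c,c',c'']=\langle H_cGc',Gc''\rangle .$$
Then $L=|R|^2/(2\epsilon^2)$, GD is $\theta^+=\theta-\eta GR$, and the sharpness is $\mathsf S=\lambda_{\max}(GG^*+H_R)$.

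Let $(\lambda,e)$ be the top eigenpair of $K$, and put
$$v=Ge,\qquad \chi=2H_ev,\qquad U=G^*\chi=2T[e,e,\cdot\,].$$
The field $\chi$ is the gradient of $\lambda$ for the Hilbert norm. A subscript $\rho$ replaces block averages by expectations. We orient $e$ toward $e_\rho$, let $\Pi$ project onto $e_\rho^\perp$, and set $D_\rho=\mathbb E|\chi_\rho|^2$.

An interpolant is *regular* if $K$ is invertible with a simple top eigenvalue. With $\mathbf n$ the unit top eigenvector of $D^2L$ and $g=D^3L[\mathbf n,\mathbf n,\cdot\,]$, its flip coefficient is
$$c_1=\lambda^{-1}\big(g^\top(D^2L)^\dagger g-\tfrac13D^4L[\mathbf n,\mathbf n,\mathbf n,\mathbf n]\big).$$
Let $\nabla_{\mathcal M}$ be the gradient along the interpolation manifold. In our normalization, Theorem 4.1 and Proposition 4.2 of NFL state that, at every regular interpolant,
$$mc_1=\frac{|K^{-1}U|^2}{\lambda}+\frac{2T[K^{-1}U,e,e]}{\lambda^2}-\frac{4}{3\lambda^2m}\sum_jD^3\Psi_e(\theta_j)[v_j,v_j,v_j],\tag{1}$$
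$$m|\nabla_{\mathcal M}\mathsf S|^2=\|\chi\|^2-\langle U,K^{-1}U\rangle.\tag{2}$$
The population value of the right side of (1) is denoted $\mathfrak F(\rho)$.

**Assumption 3.1 (Balanced bounded blocks).** There are $C_*,c_*>0$, independent of $m$, with the following properties.

1. Each $\psi_i$ is $C^4$ on the unit enlargement $\Omega$ of $\operatorname{supp}\rho$, with derivatives of orders one to four bounded by $C_*$ in operator norm.
2. $\mathbb E\Psi=0$, $T_\rho=0$, and $\mathbb E|\Psi|^2+|Y|^2\le C_*$.
3. The top gap of $K_\rho$ and the drift $D_\rho$ are at least $c_*$, and $\kappa:=\lambda_{\min}(K_\rho)>0$.

Balance, $T_\rho=0$, holds for blocks with an independent symmetric linear readout, since every entry of $T$ is odd in the readout.

Let $\omega\le C_*$ bound the first three derivatives of $\Psi_c$ on $\Omega$ for all unit $c\perp e_\rho$. The choice $\omega=C_*$ is always valid, and necessarily $\omega\ge\sqrt\kappa$. Three scales appear:
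$$\Delta=\frac{\epsilon}{\sqrt\kappa},\qquad \ell=\frac{\epsilon\omega}{\kappa},\qquad \Xi=\frac{\epsilon\omega}{\kappa^{3/2}}.$$
They measure root-mean-square block displacement, relative kernel change, and normalized sharpening. They satisfy
$$\epsilon\lesssim\Delta\le\ell\lesssim\Xi,\quad \epsilon/\kappa\le\Xi,\quad \omega\Delta=\ell\sqrt\kappa=\Xi\kappa,\quad \epsilon\Xi=\ell\Delta,\quad \ell^3=\epsilon\omega\Xi^2.\tag{3}$$
In particular, bounded $\Xi$ implies $\ell\to0$.

Fix $d_0\in\mathbb R$ and run GD from $\theta^0$ with step $\eta=(2+\epsilon d_0)/\lambda(\theta^0)$. Normalize amplitude and sharpness by
$$\mathsf a_k=(-1)^k\sqrt{\frac{2D_\rho}{\lambda_\rho^3}}\;\frac{\langle e,R\rangle(\theta^k)}{\epsilon},\qquad \mathsf d_k=\frac{\eta\mathsf S(\theta^k)-2}{\epsilon},\qquad a_0=\mathsf a_0 .$$
For a forcing $P$ of bounded variation with $P(0)=0$, the comparison system is
$$a(t)=a_0+\int_0^td(s)a(s)\,\mathrm ds,\qquad d(t)=d_0+P(t)-\int_0^ta(s)^2\,\mathrm ds.\tag{4}$$
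The case $P=0$ is NFL's law, with amplitude rescaled and time counting single steps.

## 4 TANGENT STABILIZATION WITH MANY RESIDUALS

**Theorem 4.1 (Sufficient width).** *Suppose Assumption 3.1 holds and $\Xi$ is bounded. With probability tending to one, GD converges to a regular interpolant, and*
$$\sup_k\Big(\|\theta^k-\theta^0\|_\infty+\big\|K_\rho^{-1/2}K(\theta^k)K_\rho^{-1/2}-I\big\|\Big)=O_P(\ell).$$
*Let $(a,d)$ solve (4) with $P=0$. For fixed $t_*$, uniformly in $k\le t_*/\epsilon$,*
$$(\mathsf a_k,\mathsf d_k)=(a,d)(\epsilon k)+O_P(\Xi).$$
*At the endpoint,*
$$mc_1=\mathfrak F(\rho)+O_P(\Xi^2+\Delta),\qquad m|\nabla_{\mathcal M}\mathsf S|^2=D_\rho+O_P(\ell).$$
*If also $\Xi\to0$ and $1/a_0=O_P(1)$, then $\mathsf d_\infty=-\sqrt{a_0^2+d_0^2}+O_P(\Xi)$.*

All errors vanish when $m\kappa^3\to\infty$. No constant depends on $n$ or on the block dimension.

*Proof sketch.* Split $R=pe+z$ with $z\perp e$. The stable part $z$ contracts at rate at least of order $\kappa$ and moves the blocks by $O(\Delta)$. Its coupling to the sharpness is then $O(\omega\Delta|z|)$, which sums to $O(\Xi)$ in normalized units.

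We measure sharpness at the corrected point $\theta-pv/\lambda$. This removes the alternating motion and leaves errors that are quadratic in the residual. The drift identity bounds $\sum_kp_k^2$, so these errors are summable over all time. Appendix A gives the full proof. □

## 5 THE FORCED LAW AT THE CRITICAL WIDTH

For $c\perp e_\rho$, define the block function $\phi_c=\langle\chi_\rho,\nabla\Psi_c\rangle$. Balance gives $\mathbb E\phi_c=0$. The first variation of this mean along the direction that fits the weak labels defines a vector $b\perp e_\rho$:
$$\langle b,c\rangle=\mathbb E\langle\nabla\phi_c,\nabla\Psi_{\Pi Y}\rangle.\tag{5}$$

**Theorem 5.1 (Forced trajectory law).** *Suppose Assumption 3.1 holds, $\Xi$ is bounded, and $1/a_0=O_P(1)$. Suppose $K_\rho=\kappa I$ on $e_\rho^\perp$, with $\kappa\to0$ and $\mathbb E|\Pi\Psi|^2\to0$, and that*
$$\frac{\epsilon\langle b,Y\rangle}{\lambda_\rho\kappa^2}\to\Gamma,\qquad \frac{2\kappa}{\lambda_\rho\epsilon}\to\nu\in(0,\infty].$$
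*Let $(a,d)$ solve (4) with*
$$P(t)=\Gamma(1-e^{-\nu t})^2,$$
*read as $\Gamma\mathbf 1_{t>0}$ when $\nu=\infty$. For every $t_0>0$, and also for $t_0=0$ when $\nu<\infty$,*
$$\sup_{k\ge t_0/\epsilon}\big|(\mathsf a_k,\mathsf d_k)-(a,d)(\epsilon k)\big|\xrightarrow{P}0 .$$
*Moreover $a(\infty)=0$ and $d(\infty)<0$ whenever $a_0\neq0$. The GD endpoint satisfies*
$$mc_1=\mathfrak F(\rho)+\frac{\epsilon^2|b|^2}{\lambda_\rho\kappa^4}+o_P(1).$$

By Cauchy–Schwarz, the excess in the flip coefficient stays bounded away from zero when $\Gamma\neq0$. Nonzero forcing therefore breaks both laws at once.

## 6 TWO SOFTPLUS LOWER BOUNDS

Both constructions use blocks $\psi_i(A,w,\beta)=A\,s(\langle w,x_i\rangle+\beta)$ with $s(u)=\log(1+e^u)$. All parameters are trained.

**Theorem 6.1 (The exponent three is optimal).** *Take inputs $0,1\in\mathbb R$ with labels $0,2$. For independent uniform signs $\varsigma,\varsigma'$, initialize*
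$$A=h\varsigma',\qquad \beta=\varsigma\log3,\qquad w=\frac{h\varsigma}{s(\beta)s'(\beta)}.$$
*For every $\mu\in(0,\infty)$, there is a choice $h\asymp m^{-1/6}$ for which Assumption 3.1 holds and $m\kappa^3\to\mu$. There are absolute constants $\gamma_0,\lambda_0>0$ and $a_*\ne0$ such that Theorem 5.1 applies with $\Gamma=\gamma_0/\sqrt\mu$ and $\nu=\infty$, and*
$$a_0\xrightarrow{P}a_*,\qquad \mathsf d_\infty\xrightarrow{P}-\sqrt{a_*^2+(d_0+\gamma_0/\sqrt\mu)^2},\qquad mc_1-\mathfrak F(\rho)\xrightarrow{P}\frac{\lambda_0\gamma_0^2}{\mu}.$$

The detuning shift and the flip error are proportional to $\lim\Xi$ and $\lim\Xi^2$, the powers in Theorem 4.1. The relative kernel change is only $O_P(m^{-1/6})$.

In this example sharpening finishes before the oscillation responds. In the next one the two are simultaneous.

**Theorem 6.2 (Quadratic width on orthonormal data).** *Let the inputs be the standard basis of $\mathbb R^n$, with labels $\pm1$ summing to zero. Initialize $w=0$, $\beta=\log3$, and $A$ a uniform sign. Then Theorem 4.1 applies with $\Xi\asymp n/\sqrt m$ whenever this ratio is bounded, and $1/a_0=O_P(1)$. Put*
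$$\lambda_*=(\log4)^2+\frac9{16},\qquad \gamma=\frac1{\lambda_*}\Big(\frac{17}8+\frac23\log4\Big).$$
*If $n/\sqrt m\to\tau\in(0,\infty)$, Theorem 5.1 applies with $\Gamma=\gamma\tau$ and $\nu=9/(8\lambda_*\tau)$, and*
$$mc_1\xrightarrow{P}\frac{27(1-8\log4)}{512\lambda_*^2}+\lambda_*\gamma^2\tau^2.$$

The first term is the limit of $\mathfrak F(\rho)$ and equals the negative coefficient in NFL's Corollary 5.3. Thus both laws hold when $m/n^2\to\infty$ and fail at every finite positive limit of $m/n^2$. When that limit is below approximately $43.4$, even the predicted flip sign is wrong.

**Theorem 6.3 (Many spikes and a vanishing margin).** *In Theorem 6.2, fix $d_0$ and $\delta>0$. There are $C$ and $\tau_0$ such that, for each fixed $\tau\ge\tau_0$ and all sufficiently large $m$, the following hold with probability at least $1-\delta$.*

1. *The sharpness crosses $2/\eta$ at least $\tau^{5/6}/C$ times.*
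2. *The loss rises from below $1$ to above $\tau^{1/3}/C$ at least $\tau^{5/6}/C$ times.*
3. *$\sup_k|\mathsf d_k|\le C\tau^{1/6}$ and $|\mathsf d_\infty|\le C\tau^{-1/4}$.*

The total forcing is $\gamma\tau$, so the oscillations cancel all but a vanishing fraction of it. The unforced law would predict at most one spike and a margin $\sqrt{a_0^2+d_0^2}$ independent of $\tau$.

**Scope.** Assumption 3.1 uses bounded derivatives, whereas NFL's scalar theorem allows an eighth-moment envelope. The exponent three is a worst-case statement, as Theorem 6.2 shows. Theorem 6.3 sends $m\to\infty$ at fixed $\tau$, and we do not treat general sequences with $\Xi\to\infty$.

## AI USE STATEMENT

An AI system derived the results and wrote this manuscript. No numerical experiments were run.

## A PROOF OF THE SUFFICIENT WIDTH

Fix a failure probability. Constants $C_0,c_0$ depend only on this probability, $C_*$, $c_*$, $d_0$ and $\sup\Xi$. Constants $C_M$ may also depend on a tube radius $M$. Constants in $O(\cdot)$ may further depend on a state bound $B$. The width is taken large after all of these are fixed.

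### A.1 Initialization and the tube

For one block, $\|D\Psi\|_{\rm HS}\le C_*$ and $\|\Pi D\Psi\|_{\rm op}\le\omega$. Its contribution to $K$ is $D\Psi D\Psi^\top$. Its contribution to the $(i,j)$ slice of $T$ is $n^{-1}D\Psi\,\nabla^2\psi_i\nabla\psi_j$. Both tensors have Hilbert–Schmidt norm at most $C_0$, and at most $C_0\omega$ after applying $\Pi$ to the factor $D\Psi$.

Chebyshev's inequality in Hilbert space therefore gives, outside the chosen failure probability, at $\theta^0$,
$$|R|+\|K-K_\rho\|+\|T\|\le C_0\epsilon,\qquad \|\Pi(K-K_\rho)\|+\|T[\cdot,\cdot,\Pi\,\cdot]\|\le C_0\epsilon\omega.\tag{6}$$
On the same event, the initial averages of $|\chi_\rho|^2$ and $D^3\Psi_{e_\rho}[v_\rho,v_\rho,v_\rho]$ may be taken within $C_0\epsilon$ of their means. The remaining argument is deterministic.

Define the convex tube
$$\mathcal U_M=\{\theta:\|\theta-\theta^0\|\le M\Delta,\ \|\theta-\theta^0\|_\infty\le M\ell\}.$$
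Since $\ell\to0$, the derivative bounds hold throughout it.

**Lemma A.1 (Tube estimates).** *On $\mathcal U_M$, the maps $K,\lambda,e,\chi$ are $C_0$-Lipschitz for $\|\cdot\|$, and*
$$(1-C_M\ell)K_\rho\preceq K\preceq(1+C_M\ell)K_\rho,\tag{7}$$
$$\|T\|\le C_M\Delta,\qquad \|T[\cdot,\cdot,\Pi\,\cdot]\|\le C_M\omega\Delta,\qquad \langle U,K^{-1}U\rangle\le C_M\ell^2.\tag{8}$$
*For $z\perp e$,*
$$\|Gz\|_\infty\le C_0\omega|z|,\qquad |\langle U,z\rangle|\le C_M\omega\Delta|z|.\tag{9}$$

*Proof.* Put $|c|_\rho^2=\langle c,K_\rho c\rangle$ and $N(c)=|\langle c,e_\rho\rangle|+\omega|\Pi c|$. Then $\Delta N(c)\le C_0\ell|c|_\rho$. By (6) and the second-derivative bounds,
$$|\langle c,(K(\theta^0)-K_\rho)c\rangle|\le C_0\epsilon\big(\langle c,e_\rho\rangle^2+\omega|c|^2\big)\le C_0\ell|c|_\rho^2,$$
$$\|(G(\theta)-G(\theta^0))c\|\le C_0M\Delta N(c)\le C_M\ell|c|_\rho .$$
This proves (7). The top gap thus stays above $c_*/2$, and the derivative bounds give the Lipschitz claims.

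For unit arguments, the block function averaged in $T$ has gradient at most $C_0$. The bound is $C_0\omega$ if the last argument is orthogonal to $e_\rho$. With (6), this gives the first two bounds in (8). They imply $|\langle U,c\rangle|\le C_M\Delta N(c)\le C_M\ell|c|_\rho$, which gives the third.

Finally, $\lambda\Pi e=\Pi G^*v$ gives $|\Pi e|\le\omega/\sqrt\lambda$. For $z\perp e$ we have $|\langle z,e_\rho\rangle|\le|\Pi e||z|$. Hence $N(z)\le C_0\omega|z|$, and (9) follows. □

### A.2 One corrected step

Write $R=pe+z$ with $z\perp e$, and define
$$\bar\theta=\theta-\frac{pv}\lambda,\qquad \hat d=\frac{\eta\lambda(\bar\theta)-2}\epsilon,\qquad \pi=-\frac{\eta^2}\epsilon\langle U,z\rangle,\qquad \mathcal E=\|Gz\|+\frac{\Delta|R|^2}\epsilon .$$

**Lemma A.2 (Quadratic errors).** *Suppose $\theta\in\mathcal U_M$, $|R|\le B\epsilon$ and $|\eta\lambda-2|\le B\epsilon$. Then*
$$p^+=(1-\eta\lambda)p+O(\Delta|R|^2),\qquad z^+=(I-\eta K)z+O(\Delta|R|^2),\tag{10}$$
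$$\bar\theta^+-\bar\theta=-\eta\Big(I+\frac p\lambda H_e\Big)Gz-\frac{\eta p^2}{2\lambda}\chi+O(\Delta|R|^2),\tag{11}$$
*with the last remainder in $\|\cdot\|_\infty$. Consequently,*
$$\mathsf a^+=(1+\epsilon\hat d)\mathsf a+O(\mathcal E),\qquad \hat d^+=\hat d-\epsilon\mathsf a^2+\pi+O(\mathcal E).\tag{12}$$
*Both $\mathsf d$ and $(\eta\lambda-2)/\epsilon$ equal $\hat d+O(\Delta)$.*

*Proof.* All points involved are within $O(\epsilon)$ of $\theta$ in every block, so they lie in a fixed larger tube. Note that $|R|=O(\Delta)$. Taylor expansion along $-\eta GR$ gives
$$R^+=(I-\eta K)R+\tfrac12\eta^2T[\cdot,R,R]+O(|R|^3),$$
$$\langle c,(K^+-K)c'\rangle=-\eta T[c,R,c']-\eta T[c',R,c]+O(|R|^2)$$
for unit $c,c'$. By (8), the changes in $K$, $\lambda$ and $e$ are $O(\Delta|R|)$. This proves (10), and it also gives, in every block,
$$\frac{v^+}{\lambda^+}-\frac v\lambda=-\frac\eta\lambda H_e(pv+Gz)+O(\Delta|R|).$$
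Substitute this, together with $p^+=-p+O(\Delta|R|)$ and (10), into the exact identity
$$\bar\theta^+-\bar\theta=-\eta Gz-p^+\Big(\frac{v^+}{\lambda^+}-\frac v\lambda\Big)-\big(p^+-(1-\eta\lambda)p\big)\frac v\lambda .$$
The result is (11).

Next, $\langle\chi,v\rangle=O(\Delta)$ gives $\lambda(\bar\theta)-\lambda=O(\Delta|p|)$. With (10), this proves the first part of (12). Since $\chi$ is Lipschitz, (11) yields
$$\lambda(\bar\theta^+)-\lambda(\bar\theta)=-\eta\langle U,z\rangle-\frac{\eta p^2}{2\lambda}\|\chi\|^2+O\big(|R|\|Gz\|+\Delta|R|^2\big).$$
Here $\eta^2\|\chi\|^2/(2\lambda)=2D_\rho/\lambda_\rho^3+O(\Delta)$, which proves the second part.

Perturbing the simple top eigenvalue of $GG^*$ gives $\mathsf S=\lambda+T[R,e,e]/\lambda+O(|R|^2)=\lambda+O(\Delta\epsilon)$. This proves the last claim. □

### A.3 Bounds for all time

We show by induction that the hypotheses of Lemma A.2 hold at every step and that $\sum_k|R_k|^2\le B\epsilon$. They hold at $k=0$ for large $B$. Assume them for $k<N$, with the sum restricted to these indices.

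On $e^\perp$, the gap gives $\eta K\preceq(2-c_0)I$. Hence $|(I-\eta K)z|^2\le|z|^2-c_0\|Gz\|^2$. Since $\|Gz\|\ge\sqrt{\kappa/2}\,|z|$, (10) implies
$$|z_{k+1}|\le|z_k|-c_0\sqrt\kappa\,\|G_kz_k\|+O(\Delta|R_k|^2).$$
Summation gives
$$\max_{k\le N}|z_k|\le|z_0|+O(\Delta\epsilon),\qquad \sum_{k<N}\|G_kz_k\|\le C_0\Delta,\qquad \sum_{k<N}|z_k|\le C_0\frac\epsilon\kappa.\tag{13}$$
Thus $\sum\mathcal E_k=O(\Delta)$. By (9) and (3), $\sum|\pi_k|\le C_M\Xi$.

Put $r_k=(\mathsf a_k^2+\hat d_k^2)^{1/2}$. The map $(a,d)\mapsto((1+\epsilon d)a,d-\epsilon a^2)$ multiplies $a^2+d^2$ by exactly $1+\epsilon^2a^2$, and $\epsilon^2\mathsf a^2=O(\mathcal E)$. For $k\le k'\le N$, (12) therefore gives
$$|r_{k'}-r_k|\le\sum_{k\le l<k'}|\pi_l|+O(\Delta),\qquad \hat d_{k'}-\hat d_k=\sum_{k\le l<k'}(\pi_l-\epsilon\mathsf a_l^2)+O(\Delta).\tag{14}$$
It follows that $r_N$ and $\epsilon\sum_{k\le N}\mathsf a_k^2$ are at most $C_0+C_M\Xi$. Also $\sum_{k\le N}|z_k|^2\le C_0\epsilon^2/\kappa\le C_0\epsilon\Xi$. Using $D_\rho\ge c_*$, we obtain
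$$|R_N|+|\eta\lambda_N-2|+\sum_{k\le N}|R_k|^2\le(C_0+C_M\Xi)\epsilon.\tag{15}$$

By (9) and (13), $\sum\|G_kz_k\|_\infty\le C_0\ell$. Sum (11) and use (15) with $\epsilon\Xi=\ell\Delta$:
$$\Big\|\theta^N-\theta^0+\eta\sum_{k<N}G_kz_k\Big\|_\infty\le C_0\epsilon+O(\ell\Delta).\tag{16}$$
For large $m$, this gives $\|\theta^N-\theta^0\|\le C_0\Delta$ and $\|\theta^N-\theta^0\|_\infty\le C_0\ell$. Choose $M$ above these constants, then $B$ above the factor in (15), then $m$ large. The induction closes, and (13)–(16) hold for all $N$.

### A.4 Tracking and the endpoint

Square summability gives $R_k\to0$. The increments (11) are summable, so $\bar\theta^k$ and $\theta^k$ converge to the same interpolant. It is regular by (7). The first estimate of Theorem 4.1 follows from the tube bounds.

Put $P_k=\sum_{l<k}\pi_l$. Summed, (12) is the Euler scheme for (4) with forcing $P_k$ and total error $O(\Delta)$. Solutions of (4) are bounded, because the variation of $(a^2+d^2)^{1/2}$ is at most that of $P$. Gronwall's inequality in the variables $(a,d-P)$ gives, for $k\le t_*/\epsilon$,
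$$|\mathsf a_k-a(\epsilon k)|+|\mathsf d_k-P_k-(d-P)(\epsilon k)|\le C\Big(\Delta+\int_0^{t_*}|P_{\lfloor t/\epsilon\rfloor}-P(t)|\,\mathrm dt\Big).\tag{17}$$
Here $C$ also depends on $t_*$ and the variation of $P$. Taking $P=0$ proves the tracking claim.

By (14), $|\mathsf d_\infty|=\sqrt{a_0^2+d_0^2}+O(\Xi)$. Suppose $\Xi\to0$, and localize to $|a_0|\ge\zeta>0$. The unforced solution reaches $d\le-\zeta/2$ in bounded time. Equations (17) and (14) then give $\mathsf d_\infty\le-\zeta/2+O(\Xi)<0$, which fixes the sign.

Finally, (7) and (8) give $|K^{-1}U|=O(\ell/\sqrt\kappa)=O(\Xi)$. The middle term of (1) is $O(\Delta)$. The last term is Lipschitz on the tube and equals $\mathfrak F(\rho)+O(\Delta)$, by balance. Therefore
$$mc_1=\mathfrak F(\rho)+|K^{-1}U|^2/\lambda_\rho+O(\Delta).\tag{18}$$
Likewise (2) equals $D_\rho+O(\Delta+\ell^2)$. The failure probability was arbitrary, so Theorem 4.1 follows. □

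## B PROOF OF THE FORCED LAW

Work on the event of Appendix A, with $|a_0|$ bounded below. The two further Chebyshev bounds used below are added to this event. All estimates are uniform in $k$. Put $q=1-\eta\kappa$.

### B.1 Weak residual and displacement

Since $K_\rho=\kappa I$ on $e_\rho^\perp$, (7) gives $\|\Pi(K-K_\rho)\|=O(\ell\sqrt\kappa)$. Use the identity $(\lambda-\kappa)\Pi e=\Pi(K-K_\rho)e$ and the min–max principle to obtain
$$|e-e_\rho|=O(\ell\sqrt\kappa),\qquad K|_{e^\perp}=\kappa(I+O(\ell)).\tag{19}$$
Chebyshev and $\mathbb E|\Pi\Psi|^2\to0$ give $z_0=-\epsilon\Pi Y+o(\epsilon)$. By (10), (13) and (19), $\sum_k|z_{k+1}-qz_k|=O(\ell\epsilon)$. Solving this recursion yields
$$\sum_k|z_k+\epsilon q^k\Pi Y|=o(\epsilon/\kappa).\tag{20}$$

We have $\|G_0\Pi\|=O(\sqrt\kappa)$. Also $\|G_kz_k-G_0\Pi z_k\|=O(\ell\sqrt\kappa|z_k|)$, by (19) and $\omega\Delta=\ell\sqrt\kappa$. Since $\epsilon=o(\Delta)$, equations (16) and (20) give
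$$\|\theta^k-\theta^0-\sigma_kG_0\Pi Y\|=o(\Delta),\qquad \sigma_k=\frac\epsilon\kappa(1-q^k).\tag{21}$$

### B.2 The forcing and the flip excess

Let $c\perp e_\rho$ be a unit vector. The first two derivatives of $\phi_c$ are $O(\omega)$. Its block average is $2T[e_\rho,e_\rho,c]$, which differs from $\langle U,c\rangle$ by $o(\omega\Delta)$, by (8) and (19). At initialization the average is $O(\epsilon\omega)=o(\omega\Delta)$.

Expand this average using (21). The Taylor remainder is $O(\omega\Delta^2)$, so $\Pi U(\theta^k)=\sigma_k\hat b+o(\omega\Delta)$, where $\hat b$ is the initial empirical version of (5). The one-block vector in (5) has second moment $O(\omega^2\kappa)$. Hence $|b|=O(\omega\sqrt\kappa)$ and, by Chebyshev, $|\hat b-b|=O(\epsilon\omega\sqrt\kappa)$. Since $\omega\Delta=O(\kappa)$,
$$\Pi U(\theta^k)=\sigma_kb+o(\kappa),\qquad |\sigma_kb|=O(\kappa).\tag{22}$$

Replacing $\Pi$ by the projection onto $e^\perp$ changes $\Pi U$ by $O(\Delta\ell\sqrt\kappa)=O(\ell\epsilon)=o(\kappa)$. At the endpoint, (19) therefore gives $K^{-1}U=\epsilon b/\kappa^2+o(1)$. With (18), this proves the flip formula.

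The same replacement, together with (20) and (22), gives $\sum_k|\pi_k-\eta^2\sigma_kq^k\langle b,Y\rangle|=o(1)$. By the definition of $\Gamma$,
$$\sum_k\big|\pi_k-2\Gamma(1-q)q^k(1-q^k)\big|=o(1).$$
The main terms form a Riemann sum in the variable $1-q^k$, with mesh at most $\eta\kappa\to0$. Thus
$$P_k=\Gamma(1-q^k)^2+o(1),\qquad \sum_{l\ge k}|\pi_l|\le2|\Gamma|q^k+o(1).\tag{23}$$
Since $q^{\lfloor t/\epsilon\rfloor}\to e^{-\nu t}$ for $t>0$, (17) proves tracking on every finite interval $[t_0,t_*]$.

### B.3 The infinite horizon

Solutions of (4) are bounded, so $\int_0^\infty a^2<\infty$ and $d(\infty)$ exists. If $d(\infty)\ge0$, then $d(t)\ge-2|\Gamma|e^{-\nu t}$ for $t>0$. In that case $a=a_0\exp\int d$ stays away from zero, a contradiction. Hence $d(\infty)<0$ and $a(\infty)=0$.

By compactness, it suffices to consider sequences in the localized event along which $a_0$ has a nonzero limit. Given $\zeta\in(0,1)$, choose $t_*$ so that the limiting solution satisfies $|a(t_*)|\le\zeta$ and $d(t_*)<0$, and $2|\Gamma|e^{-\nu t_*}\le\zeta$. For large $m$, (14) and (23) confine all later GD states to
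$$\Big\{(a,d):\sqrt{a^2+d^2}\le|d(t_*)|+3\zeta,\ \ d\le d(t_*)+3\zeta\Big\}.$$
The comparison solution stays in this set for the same reasons. Its diameter is $O(\sqrt\zeta)$. Letting $\zeta\to0$ proves Theorem 5.1. □

## C THE TWO NEURAL WITNESSES

Both laws have bounded support and independent symmetric readouts, so parts 1 and 2 of Assumption 3.1 hold. Coordinates are ordered $(A,w,\beta)$. We use (5) in the form
$$\langle b,c\rangle=\mathbb E\big[\langle D\chi_\rho\nabla\Psi_{\Pi Y},\nabla\Psi_c\rangle+\langle\chi_\rho,\nabla^2\Psi_c\nabla\Psi_{\Pi Y}\rangle\big].\tag{24}$$

### C.1 Two inputs and small weights

Let $e_\pm=(\pm1,1)/\sqrt2$, so that $\Psi_{e_\pm}=A(s(\beta+w)\pm s(\beta))/2$ and $Y=e_++e_-$. Evaluate $s,s'$ at $\beta$. On the support,
$$\nabla\Psi_{e_+}=(s,0,0)+O(h),\qquad \nabla\Psi_{e_-}=\tfrac12s'(w,A,0)+O(h^2).$$
Since $\mathbb E[ss'w]=h\mathbb E\varsigma=0$, the off-diagonal kernel entry is $O(h^2)$. The eigenvectors are therefore $e_\rho=e_++O(h^2)$ and $c=e_-+O(h^2)$, and
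$$\lambda_\rho\to\lambda_0:=\mathbb Es^2,\qquad \kappa=k_0h^2+O(h^3),\qquad k_0:=\tfrac14\mathbb E[s^{-2}+s'^2].$$
Further differentiation gives
$$\chi_\rho=(0,ss',2ss')+O(h),\qquad \nabla^2\Psi_c\nabla\Psi_c=\tfrac14s'^2(A,w,0)+O(h^2).$$
So the gap and $D_\rho$ have positive limits. The first term of (24) is $O(h^2)$. As $s'(\log3)=3/4$ and $s'(-\log3)=1/4$,
$$\langle b,c\rangle=\frac h4\,\mathbb E[\varsigma s'^2]+O(h^2)=\frac h{16}+O(h^2).$$

Take $h=k_0^{-1/2}(\mu/m)^{1/6}$ and $\omega=C_*$. Then $m\kappa^3\to\mu$, $\Xi$ is bounded, and $\nu=\infty$. Since $\mathbb E|\Psi|^2=O(h^2)$, the initial value of $\langle e,R\rangle/\epsilon$ tends to $-1$. Hence $a_0$ has a nonzero limit $a_*$.

Theorem 5.1 applies with $\gamma_0=1/(16\lambda_0\sqrt{k_0})$ and flip excess $\lambda_0\Gamma^2$. After its initial jump, (4) conserves $a^2+d^2=a_0^2+(d_0+\Gamma)^2$. This proves Theorem 6.1. □

### C.2 Orthonormal inputs

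At $\log3$, the values of $s,s',s'',s'''$ are $(s_0,s_1,s_2,s_3)=(\log4,\frac34,\frac3{16},-\frac3{32})$. With $e_\rho=\mathbf 1/\sqrt n$ and $c\perp\mathbf 1$, on the support
$$\nabla\Psi_{e_\rho}=(s_0,As_1\mathbf 1/n,As_1),\qquad \nabla\Psi_c=(0,As_1c/\sqrt n,0).$$
Thus $\lambda_\rho=\lambda_*+s_1^2/n$, and all other eigenvalues equal $\kappa=s_1^2/n$. Also $\Pi\Psi=0$ on the support and $\Pi Y=Y$. Initially $K=K_\rho$ and $\langle e,R\rangle/\epsilon=s_0\epsilon\sum_jA_j$, which has a nondegenerate Gaussian limit.

For $c\perp\mathbf 1$, write
$$\Psi_c=n^{-1/2}A\sum_ic_i\big[s(w_i+\beta)-s(\beta)\big].$$
On $\Omega$, a derivative in $(A,\beta)$ alone is at most $Cn^{-1/2}\sum_i|c_iw_i|$. A derivative involving a unit $w$-direction $u$ is at most $Cn^{-1/2}\sum_i|c_iu_i|$. Cauchy–Schwarz allows $\omega\asymp n^{-1/2}$, so $\Xi\asymp\epsilon n$.

Let bars denote averages over $i$ of functions evaluated at $w_i+\beta$. The field $\chi_\rho$ is the gradient of
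$$|\nabla\Psi_{e_\rho}|^2=\bar s^{\,2}+A^2\big(\overline{s'}\big)^2+A^2\,\overline{s'^2}/n.$$
On the support, its $w$-Hessian has norm $O(1/n)$, and
$$\chi_\rho=(\chi_A,\chi_\beta\mathbf 1/n,\chi_\beta),\qquad \chi_A=2As_1^2(1+1/n),\qquad \chi_\beta=2s_1\big(s_0+s_2(1+1/n)\big).$$
In particular $D_\rho$ is bounded below, and $1/a_0=O_P(1)$. The first term of (24) is $O(|c|/n^2)$. For the second,
$$\nabla^2\Psi_c\nabla\Psi_Y=\frac{s_1}n\big(As_1\langle c,Y\rangle,\ s_2(c_iY_i)_i,\ s_2\langle c,Y\rangle\big).$$
Therefore
$$b=\frac{2s_1^2}n\big(s_1^2+s_0s_2+s_2^2\big)Y+O(n^{-2}).$$
With $\epsilon n\to\tau$, substitution gives the stated $\Gamma$ and $\nu$, and flip excess $\lambda_*\Gamma^2$. Finally,
$$\mathfrak F(\rho)\to-\frac{4(3s_0s_1^2s_2+s_1^3s_3)}{3\lambda_*^2}=\frac{27(1-8\log4)}{512\lambda_*^2}.$$
This proves Theorem 6.2. □

## D AN ADIABATIC INVARIANT AND THE SPIKE COUNT

Localize $a_0$ to a compact subset of $\mathbb R\setminus\{0\}$ with probability at least $1-\delta/2$. Its limiting law does not depend on $\tau$. Below, $c,C>0$ depend only on this set and $d_0$.

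The sharpening rate $\alpha=P'=2\Gamma\nu\,e^{-\nu t}(1-e^{-\nu t})$ is log-concave. The product $\Gamma\nu$ is constant, and $\nu\asymp1/\tau$. For $t>0$, put
$$\beta=\frac{\alpha'}\alpha,\qquad u=\log\frac{a^2}\alpha,\qquad V=d^2+\alpha(e^u-1-u),\qquad r=\sqrt{a^2+d^2}.$$
Then $d'=\alpha-a^2$, $u'=2d-\beta$ and $|r'|\le\alpha$. Differentiation gives
$$V'=-\beta\alpha u=\beta(V-d^2+d'),\qquad 3\alpha u+2V=\big((u-2)d\big)'+a^2u+\beta d.\tag{25}$$
We also use $d^2\le V$, $a^2\le C(V+\alpha)$ and $|u|\le C(1+V/\alpha)$. For a monotone weight $g$, integration by parts gives
$$\Big|\int gF'\Big|\le4\max|g|\,\max|F|.\tag{26}$$

### D.1 The initial layer

For $t\le\tau$ we have $\alpha\asymp t/\tau$ and $P\le Ct^2/\tau$. For $t=o(\tau)$ we have $\beta\asymp1/t$.

Choose $t_0=c\sqrt\tau$ with $P(t_0)\le r(0)/2$. Then $r\asymp1$ on $[0,t_0]$. Since $(\log a^2)'=2d$, we get $-C\sqrt\tau\le u(t_0)\le C\log\tau$. Hence $V(t_0)=(r^2-\alpha-\alpha u)(t_0)\asymp1$.

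Let $t_1=J\sqrt\tau$, where the large constant $J$ is chosen below and $\tau$ is large in terms of $J$. On $[0,t_1]$, $|d|\le C_J$. On $[t_0,t_1]$, (25) gives $V'\ge\beta d'$ and $(V/\alpha)'\le(\beta/\alpha)d'$. Both weights decrease, with $\beta\le C\tau^{-1/2}$ and $\beta/\alpha\le C$. By (26),
$$V(t_1)\ge V(t_0)-C_J\tau^{-1/2},\qquad V(t_1)/\alpha(t_1)\le C\sqrt\tau+C_J.$$
Thus $c\le V(t_1)\le CJ$, with $c,C$ independent of $J$. For $W=V\alpha^{-2/3}$ and $W_1=W(t_1)$, this reads
$$cJ^{-2/3}\tau^{1/3}\le W_1\le CJ^{1/3}\tau^{1/3}.\tag{27}$$

### D.2 Near conservation

Let $t_2$ be the last time at which $\alpha=J\tau^{-5/4}$. The weight $g=\beta\alpha^{-2/3}$ decreases, because $\alpha^{-2/3}$ is convex. Its endpoint values give $|g|\le CJ^{-2/3}\tau^{-1/6}$ on $[t_1,t_2]$. By (25),
$$W'=-\frac g3\Big[\big((u-2)d\big)'+a^2u+\beta d\Big].\tag{28}$$

Consider an interval $[t_1,t]\subset[t_1,t_2]$ on which $W\le2W_1$. There
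$$|d|\le CW_1^{1/2}\alpha^{1/3},\qquad |u-2|\le CW_1\alpha^{-1/3},\qquad \max|g|\max|d|\le C.$$
By (26) and (27), the first term of (28) integrates to at most $C\max|g|\,W_1^{3/2}\le CJ^{-1/2}W_1$.

For the second term, $u\le C\log\tau$, and $|a^2u|\le\alpha$ when $u\le0$. Hence $|a^2u|\le C(2\alpha-d')\log\tau$. We have $\int|g|\alpha=\int|\alpha'|\alpha^{-2/3}\le C$. Applying (26) on the two monotone pieces of $|g|$ gives $\big|\int|g|d'\big|\le C$. So this term contributes at most $C\log\tau$. The third term contributes at most $C\int|\beta|\le C\log\tau$.

Choose $J$ large and then $\tau$ large. The total change is below $W_1/2$, so the estimate extends to $t_2$. With $J$ now fixed,
$$V\asymp\tau^{1/3}\alpha^{2/3}\quad\text{on }[t_1,t_2].\tag{29}$$

### D.3 Margin and spikes

By (29), $|d|\le C\tau^{1/6}$ up to $t_2$, and $r(t_2)^2\le C(V+\alpha)(t_2)\le C\tau^{-1/2}$. The remaining forcing is $\int_{t_2}^\infty\alpha\le C\tau^{-1/4}$. Therefore $r\le C\tau^{-1/4}$ after $t_2$.

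On $[\tau,2\tau]$, the rate $\alpha$ lies between fixed positive constants $\alpha_-$ and $\alpha_+$, and $V\asymp\tau^{1/3}$. Take a subinterval on which $d$ has no zero. There $a^2$ is monotone, so the subinterval has at most three parts.

- Where $a^2\le\alpha_-/2$, and where $a^2\ge2\alpha_+$, we have $|d'|\ge\alpha_-/2$. Each of these two parts has length at most $C\tau^{1/6}$.
- On the remaining part, $u$ is bounded, so $|d|\ge c\tau^{1/6}$. Since $(\log a^2)'=2d$, this part has length at most $C\tau^{-1/6}$.

Thus $d$ has at least $c\tau^{5/6}$ zeros in $[\tau,2\tau]$. At each zero, $\alpha(e^u-1-u)\asymp\tau^{1/3}$. Either $a^2\asymp\tau^{1/3}$ and $d'<0$, or $a^2\le e^{-c\tau^{1/3}}$ and $d'>0$. The two kinds alternate. Between consecutive zeros, $|d|$ reaches $c\tau^{1/6}$.

For fixed $\tau$, Theorem 5.1 transfers these crossings, peaks and bounds to GD uniformly in time. Finally,
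$$L(\theta^k)=\frac{\lambda_\rho^3}{4D_\rho}\mathsf a_k^2+\frac{|z_k|^2}{2\epsilon^2},$$
and the last term is at most $1/2+o(1)$ by (13). The loss is therefore below $1$ at the troughs and above $c\tau^{1/3}$ at the peaks. This proves Theorem 6.3. □
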